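\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pl}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\bla}{{\boldsymbol\lambda}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bff}{\mathbf f}
\newcommand{\bz}{\mathbf z}
\newcommand{\Tp}{T_1^{\bpi}}
\newcommand{\Ta}{T_1^{\bal}}
\newcommand{\Sp}{S_{\bpi}}
\newcommand{\Sa}{S_{\bal}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Stochastic Order Conjecture for Markov Modulated Poisson Processes:\\ True for Three States, False for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

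\begin{abstract}
Asanjarani and Nazarathy conjectured that, in an irreducible Markov Modulated Poisson Process (MMPP), the time to the first event is stochastically larger in the time-stationary version than in the event-stationary version. They proved this for two states, and He later proved the corresponding inequality of means for any number of states. We prove the conjecture for three states and disprove it for every larger number. More precisely, the stochastic order holds for all MMPPs with a given transition graph if and only if the graph is a tree or has at most three vertices. The stationary inter-event time has a non-increasing hazard rate for all MMPPs with a given graph if and only if the graph is a tree. Finally, the stochastic order becomes true for every MMPP once the time-stationary variable is multiplied by $2$, and no smaller factor works for all MMPPs.
\end{abstract}

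\section{Introduction}

A Markov Modulated Poisson Process (MMPP) of order $p$ produces events at rate $\lambda_i$ while an irreducible continuous time Markov chain on $\{1,\dots,p\}$ is in state $i$. It is a standard model for clustered arrivals, see \cite{FM}. There are two natural ways to observe it in equilibrium: from an arbitrary time, or from a typical event. Write $\Tp$ and $\Ta$ for the respective waiting times to the next event. If events cluster, one expects the observer who starts at an event to wait less.

Asanjarani and Nazarathy \cite{AN} compared four ways of making clustering precise. We keep their numbering.
\begin{description}
\item[(I)] The limiting variance-to-mean ratio $d^2$ of the counts is at least $1$.
\item[(II)] The hazard rate of $\Ta$ is non-increasing.
\item[(III)] The squared coefficient of variation $c^2$ of $\Ta$ is at least $1$. Equivalently, $\E[\Tp]\ge\E[\Ta]$.
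\item[(IV)] $\Tp\ge_{\rm st}\Ta$, that is, $\Pl(\Tp>t)\ge\Pl(\Ta>t)$ for all $t\ge0$.
\end{description}
Here (II) implies (IV), which implies (III). In the language of reliability theory, (IV) says that $\Ta$ is new worse than used in expectation. This hypothesis is used to compare customer averages with time averages in queues \cite{Niu}.

Property (I) is classical for MMPPs. The main MMPP result of \cite{AN} is that all four properties hold when $p=2$. That paper also notes (IV) for a symmetric generator, and reports a cyclic example of order four, due to Telek and Horv\'ath, in which (II) fails. It conjectures (III) and (IV) for all MMPPs, with the support of millions of random tests. (An earlier preprint \cite{AN18} had stated both as proved.) He \cite{He} then established (III) in every order. To our knowledge, the conjecture on (IV) has remained open.

We settle it here. Every MMPP of order three satisfies (IV), although (II) can already fail at that order. An explicit cyclic MMPP of order four violates (IV). Moreover, every strongly connected transition graph with at least four vertices, other than a tree, carries a counter-example. On each such graph He's inequality of means also fails to extend to high moments. The picture by order is therefore as follows.
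\begin{center}
\begin{tabular}{c|c|l}
Property & Holds for all MMPPs of order $p$ & Source\\ \hline
(I) & for every $p$ & classical\\
(II) & if and only if $p\le2$ & \cite{AN} for $p=2,4$; Theorem~\ref{thm:main}\\
(III) & for every $p$ & \cite{He}\\
(IV) & if and only if $p\le3$ & \cite{AN} for $p=2$; Theorem~\ref{thm:main}
\end{tabular}
\end{center}

We also determine how badly (IV) can fail when the order is unrestricted. Every MMPP satisfies $2\Tp\ge_{\rm st}\Ta$, and the factor $2$ is optimal. The supremum of $\Pl(\Ta>t)-\Pl(\Tp>t)$ over all MMPPs and all $t$ is $0.2984\ldots$. The two upper bounds hold for stationary Cox processes of finite positive rate as well.

Section~\ref{sec:pre} fixes notation and reformulates (IV). Section~\ref{sec:main} proves the classification, Section~\ref{sec:bounds} proves the sharp bounds, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

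\paragraph*{MMPPs:} Let $Q=(q_{ij})$ be an irreducible generator with stationary row vector $\bpi$. Let $\bla$ be a non-zero column vector of non-negative event rates, and set
\[
D=\diag(\bla),\qquad C=Q-D,\qquad \lambda^*=\bpi\bla,\qquad \bal=\bpi D/\lambda^*.
\]
The two survival functions are (see \cite{AN})
\[
\Sp(t)=\Pl(\Tp>t)=\bpi e^{Ct}\one,\qquad \Sa(t)=\Pl(\Ta>t)=\bal e^{Ct}\one .
\]
Since $\bpi C=-\lambda^*\bal$, they are linked by
\begin{equation}\label{eq:palm}
\Sp(t)=1-\lambda^*\int_0^t\Sa(s)\,ds=\lambda^*\int_t^\infty\Sa(s)\,ds .
\end{equation}
Property (II) means that $\log\Sa$ is convex. It gives $\Sa(t+s)\ge\Sa(t)\Sa(s)$, and integrating over $s$ yields (IV).

\paragraph*{Centering the rates:} Define
\[
\bw=\lambda^*\one-\bla,\qquad A=C+\lambda^*I=Q+\diag(\bw),\qquad v=\sum_i\pi_iw_i^2 .
\]
Then $\bpi\bw=0$, $A\one=\bw$ and $(\bpi A)_i=\pi_iw_i$. The function
\begin{equation}\label{eq:Y}
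Y(t)=\bpi Ae^{At}\one=\lambda^*e^{\lambda^*t}\big(\Sp(t)-\Sa(t)\big)
\end{equation}
has $Y(0)=0$ and $Y'(0)=v$, and \emph{(IV) holds if and only if $Y\ge0$ on $[0,\infty)$}.

The function $Y$ depends only on $(Q,\bw)$. Every real vector $\bw$ with $\bpi\bw=0$ comes from an MMPP: take
\begin{equation}\label{eq:shift}
\bla=K\one-\bw\quad\text{with any }K>\max_iw_i,\qquad\text{so that }\lambda^*=K.
\end{equation}

\paragraph*{The dominant eigenvalue:} We use the following standard facts about a matrix $M$ with non-negative off-diagonal entries \cite{BP}. For $t\ge 0$, the matrix $e^{Mt}$ is non-negative and has a positive diagonal. If $M$ is irreducible, it has a simple real eigenvalue with positive left and right eigenvectors, and all its other eigenvalues have smaller real part. We call this the dominant eigenvalue.

\begin{lemma}\label{lem:rho}
If $\bw\ne\mathbf 0$, then the dominant eigenvalue $\rho$ of $A$ is positive, and $Y(t)>0$ for all large $t$.
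\end{lemma}

\begin{proof}
Let $A\bz=\rho\bz$ with $\bz$ positive. Using $\bpi\bw=0$, then $x-1\ge\log x$, and then $\bpi Q=\mathbf 0$, we get
\[
\rho=\sum_i\pi_i\frac{(A\bz)_i}{z_i}=\sum_{i\ne j}\pi_iq_{ij}\Big(\frac{z_j}{z_i}-1\Big)\ge\sum_{i\ne j}\pi_iq_{ij}(\log z_j-\log z_i)=0 .
\]
By irreducibility, equality forces $\bz$ to be constant, and then $\bw=A\one=\mathbf 0$. So $\rho>0$. If $\boldsymbol\nu$ is the left eigenvector with $\boldsymbol\nu\bz=1$, then $e^{-\rho t}Y(t)\to\rho\,(\bpi\bz)(\boldsymbol\nu\one)>0$.
\end{proof}

\paragraph*{Transition graphs:} The transition graph of $Q$ has an arc $i\to j$ whenever $i\ne j$ and $q_{ij}>0$. It is strongly connected. An \emph{MMPP on $G$} is one whose transition graph is exactly $G$. We call $G$ a \emph{tree} if it is obtained from an undirected tree by replacing each edge with two opposite arcs. Cycles are always simple.

A strongly connected graph that is not a tree has a directed cycle of length at least three. Indeed, every arc lies on a directed cycle. If all directed cycles have length two, then the reverse of every arc is present and the underlying undirected graph has no cycle.

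The next lemma lets us add arcs without changing the stationary distribution.

\begin{lemma}\label{lem:R}
For every strongly connected graph $G$ and every positive probability vector $\bpi$ on its vertices, there is a generator $R$ with transition graph $G$ and $\bpi R=\mathbf 0$.
\end{lemma}

\begin{proof}
Choose one directed cycle through each arc, and let $\varphi_{ij}$ count the chosen cycles that use $i\to j$. Then $\sum_j\varphi_{ij}=\sum_j\varphi_{ji}$ for each $i$. Take $R_{ij}=\varphi_{ij}/\pi_i$ for $i\ne j$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be a strongly connected directed graph, without loops, on $p\ge2$ vertices.
\begin{enumerate}
\item[(a)] Every MMPP on $G$ satisfies (II) if and only if $G$ is a tree.
\item[(b)] Every MMPP on $G$ satisfies (IV) if and only if $G$ is a tree or $p\le3$.
\item[(c)] If $p\ge4$ and $G$ is not a tree, then for every sufficiently large integer $k$ there is an MMPP on $G$ with $\E[(\Tp)^k]<\E[(\Ta)^k]$.
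\end{enumerate}
\end{theorem}

We prove the theorem through a series of propositions. Throughout, $\langle\bff,\mathbf g\rangle=\sum_i\pi_if_ig_i$. Trees are handled by the classical link between reversibility and mixtures of exponentials, see \cite{Kei}. We include the short argument.

\begin{proposition}\label{prop:rev}
If $Q$ is reversible, and in particular if its transition graph is a tree, then (II) and (IV) hold.
\end{proposition}

\begin{proof}
On a tree, deleting an edge $\{i,j\}$ splits the states in two, and balance of the stationary flow between the two parts gives $\pi_iq_{ij}=\pi_jq_{ji}$. For reversible $Q$, the matrix $C$ is self-adjoint and negative definite for $\langle\cdot,\cdot\rangle$. Hence $\Sp(t)=\langle\one,e^{Ct}\one\rangle=\sum_kb_ke^{-\theta_kt}$ with $b_k\ge0$ and $\theta_k>0$. So $\Sa=-\Sp'/\lambda^*$ is a mixture of exponentials, and is log-convex.
\end{proof}

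Without reversibility, the hazard rate can oscillate with one state fewer than in the example of Telek and Horv\'ath.

\begin{proposition}\label{prop:dhr}
If $G$ is strongly connected, has three vertices and is not a tree, then some MMPP on $G$ violates (II).
\end{proposition}

\begin{proof}
The graph contains a directed triangle. Let $Q_0$ move around it at unit rates, and take $\bla=(1,0,0)'$. With $a=s+1$ we have $\det(sI-C)=a^3+a^2-1$. This cubic has discriminant $-23$, so $C$ has a pair of non-real eigenvalues. If $-\theta$ is the dominant eigenvalue, then
\[
e^{\theta t}\Sa(t)=b_0+b_1e^{-\gamma t}\cos(\omega t+\phi),\qquad b_0,\gamma,\omega>0 .
\]
If $b_1=0$, then $\Ta$ is exponential and \eqref{eq:palm} gives $Y\equiv0$, contradicting $Y'(0)=v>0$. So $\theta t+\log\Sa(t)$ has a finite limit and oscillates around it. A convex function with a finite limit at infinity is monotone, so $\log\Sa$ is not convex. Thus $(\log\Sa)''(t_0)<0$ for some $t_0$.

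Take $R$ from Lemma~\ref{lem:R} with $\bpi$ uniform. The generator $Q_0+\varepsilon R$ has transition graph $G$, and the strict inequality persists for small $\varepsilon>0$.
\end{proof}

Hence (IV) in order three cannot be deduced from (II). We prove it by factoring the Laplace transform of $Y$.

\begin{proposition}\label{prop:three}
Every MMPP of order three satisfies (IV). Unless $\lambda_1=\lambda_2=\lambda_3$, we have $\Sp(t)>\Sa(t)$ for all $t>0$.
\end{proposition}

\begin{proof}
If $\bw=\mathbf 0$, then $Y\equiv0$. So assume $v>0$. Complete $\one$ and $\bw/\sqrt v$ to an orthonormal basis with a third vector $\bu$, and put $\beta=\langle\bu,A\bu\rangle$. We have $A\one=\bw$, and $\langle\one,A\bff\rangle=\langle\bw,\bff\rangle$ for every $\bff$. So in this basis $A$ has the form
\begin{equation}\label{eq:tri}
\begin{pmatrix}0&\sqrt v&0\\ \sqrt v&*&*\\ 0&*&\beta\end{pmatrix}.
\end{equation}
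Let $\chi(s)=\det(sI-A)$. Since $Y(t)=\langle\bw,e^{At}\one\rangle$, Cramer's rule gives, for large $s$,
\begin{equation}\label{eq:LT}
\int_0^\infty e^{-st}Y(t)\,dt=\frac{v\,(s-\beta)}{\chi(s)} .
\end{equation}
From \eqref{eq:tri} we also read off $\det A=-v\beta$.

\medskip\noindent\emph{Case 1: $\beta\ge0$.} Here $\det A\le0$, and $A$ has a positive eigenvalue by Lemma~\ref{lem:rho}. The other two eigenvalues cannot be a non-real conjugate pair, since their product would be positive. So $\chi$ has only real roots. By Rolle's theorem, a non-zero solution of $\chi(d/dt)Y=0$ then has at most two real zeros, counted with multiplicity.

One zero of $Y$ is at $0$. Also, $Y$ is positive for small $t>0$ because $Y'(0)=v$, and for large $t$ by Lemma~\ref{lem:rho}. A zero in $(0,\infty)$ would therefore be multiple or be accompanied by another one. Both are impossible, so $Y>0$ on $(0,\infty)$.

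\medskip\noindent\emph{Case 2: $\beta<0$.} Let $a$ be the largest diagonal entry of $A$ in the original coordinates. We first show that $\beta\le a$. This is clear if $a\ge0$, so suppose $a<0$. Label the states so that $u_1\le u_2\le u_3$, and set $\bff=\bu-u_2\one$. By \eqref{eq:tri}, $\langle\bff,A\bff\rangle=\beta$. Since $f_1\le0=f_2\le f_3$, we have $f_if_j\le0$ whenever $i\ne j$. The off-diagonal entries of $A$ are non-negative, so
\[
\beta=\sum_{i,j}\pi_iA_{ij}f_if_j\le\sum_i\pi_iA_{ii}f_i^2\le a\,\langle\bff,\bff\rangle=a(1+u_2^2)\le a .
\]

Now write $\{1,2,3\}=\{i,j,k\}$ with $A_{kk}=a$. Let $B$ be the principal submatrix of $A$ on $\{j,k\}$, with characteristic polynomial $\chi_B$. By Cramer's rule,
\[
\frac{s-a}{\chi(s)}=\frac{s-a}{\chi_B(s)}\cdot\frac{\chi_B(s)}{\chi(s)}=\big[(sI-B)^{-1}\big]_{jj}\,\big[(sI-A)^{-1}\big]_{ii}.
\]
This is the Laplace transform of
\[
g(t)=\int_0^t\big[e^{B\tau}\big]_{jj}\big[e^{A(t-\tau)}\big]_{ii}\,d\tau ,
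\]
which is positive for $t>0$. The right side of \eqref{eq:LT} equals $v\,\frac{s-a}{\chi(s)}\big(1+\frac{a-\beta}{s-a}\big)$. Therefore
\[
Y(t)=v\,g(t)+v\,(a-\beta)\int_0^te^{a(t-\tau)}g(\tau)\,d\tau>0,\qquad t>0. \qedhere
\]
\end{proof}

With one more state, the conjecture fails. The following example can be checked by hand.

\begin{proposition}\label{prop:four}
The MMPP with
\[
Q=\begin{pmatrix}-0.1&0.1&0&0\\0&-10^4&10^4&0\\0&0&-0.1&0.1\\10^{-4}&0&0&-10^{-4}\end{pmatrix},
\qquad
\bla=\begin{pmatrix}10000.9\\1\\10000.9\\9999.9999\end{pmatrix}
\]
has $\Pl(\Tp>4)<\Pl(\Ta>4)$.
\end{proposition}

\begin{proof}
Here $\bpi=J\,(10,10^{-4},10,10^4)$ with $1/J=10020.0001$. The matrix
\[
H=C+10001\,I=\begin{pmatrix}0&0.1&0&0\\0&0&10^4&0\\0&0&0&0.1\\10^{-4}&0&0&1\end{pmatrix}
\]
satisfies $H^4=H^3+0.01\,I$ by the Cayley--Hamilton theorem. The numbers $\mu_k=\bpi H^k\one$ begin with the exact values
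\[
\mu_0=1,\qquad\mu_1=10004\,J,\qquad\mu_2=20002.2001\,J,\qquad\mu_3=12002.20012\,J .
\]
Since $\mu_1=10001-\lambda^*$, we have $A=H-\mu_1I$, and so
\[
e^{\mu_1t}Y(t)=\sum_{k\ge0}x_k\frac{t^k}{k!},\qquad x_k=\mu_{k+1}-\mu_1\mu_k,\qquad x_{k+4}=x_{k+3}+0.01\,x_k .
\]
We find $x_0=0$ and, rounded to four decimals,
\[
x_1=0.9994,\quad x_2=-0.7952,\quad x_3=x_4=0.0119,\quad x_5=0.0219,\quad x_6=0.0140 .
\]
By induction from $k=3,4,5,6$, we have $x_k\le0.022\,(1.01)^k$ for all $k\ge3$. Hence
\[
e^{4\mu_1}Y(4)\le4-8\cdot0.79+0.022\,e^{4.04}<-1 . \qedhere
\]
\end{proof}

This example is cyclic of order four, a family included in the random tests of \cite{AN}. Its transition rates span eight orders of magnitude, and both probabilities carry the factor $e^{-40004}$, so a direct floating point evaluation would not detect it. Section~\ref{sec:bounds} gives large violations at high order.

The example works because a fast state with few events lies between two slow states. Paths that cross it create a bump in $\bpi e^{At}\one$, and $Y$ is negative while the bump decays. The fourth state holds almost all of the stationary mass, and so fixes $\lambda^*$. The same arrangement can be placed in any graph that has room for it.

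\begin{proposition}\label{prop:graph}
If $G$ is strongly connected, has $p\ge4$ vertices and is not a tree, then some MMPP on $G$ violates (IV).
\end{proposition}

\begin{proof}
\emph{Construction.} Label the vertices so that $1\to2\to\dots\to\ell\to1$ is a directed cycle of $G$ with $\ell\ge3$. Put $m=\max(3,\ell-1)$, so that $m\le\ell$ and $m<p$. For $n\ge2$, define
\[
\sigma_1=\sigma_m=n^{-3},\qquad\sigma_i=n^{5/(m-2)}\quad(1<i<m),\qquad\sigma_i=n^{-4}\quad(m<i\le p).
\]
Call the states $2,\dots,m-1$ fast and the others slow. Let $Q_0$ be the generator in which each state $i\le\ell$ jumps to its successor on the cycle at rate $\sigma_i$, and the states $i>\ell$ are absorbing. It may be reducible, but it has the positive stationary distribution
\[
\pi_i=J/\sigma_i,\qquad J=\Big(\sum_{i=1}^p1/\sigma_i\Big)^{-1}\le n^{-4}.
\]

Let $B$ have the same off-diagonal entries as $Q_0$, with $B_{ii}=-1$ for $i\le m$ and $B_{ii}=0$ for $i>m$. Put
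\[
r=\bpi B\one=\ell J-\sum_{i\le m}\pi_i,\qquad\bw=B\one-r\one .
\]
Then $\bpi\bw=0$ and $Q_0+\diag(\bw)=B-rI$. Since $\pi_i\le1/n$ for $i\le m$, we have $r\to0$ as $n\to\infty$. With $\psi(t)=\bpi e^{Bt}\one$, the function $\bpi Ae^{At}\one$ formed from $A=Q_0+\diag(\bw)$ is
\begin{equation}\label{eq:Y0}
Y_0(t)=e^{-rt}\big(\psi'(t)-r\psi(t)\big).
\end{equation}

\medskip\noindent\emph{One walk dominates.} Expanding $e^{Bt}$ by the number of jumps gives
\[
\psi(t)=\sum_\gamma W_\gamma\,g_\gamma(t),\qquad W_\gamma=\pi_{i_0}\sigma_{i_0}\cdots\sigma_{i_{k-1}} .
\]
Here $\gamma=(i_0,\dots,i_k)$ runs over single states ($k=0$) and walks along the cycle ($k\ge1$). The function $g_\gamma$ is the convolution of the $k+1$ functions $t\mapsto\exp(B_{i_ji_j}t)$. There are at most $p$ walks for each $k$, and
\begin{equation}\label{eq:gb}
0\le g_\gamma(t)\le\frac{t^k}{k!},\qquad|g_\gamma'(t)|\le\frac{t^k}{k!}+\frac{t^{k-1}}{(k-1)!},
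\end{equation}
where the last term is omitted for $k=0$.

For $k=0$ we have $W_\gamma\le Jn^4$. For $k\ge1$, the ratio $W_\gamma/J$ is the product of $\sigma_i$ over the interior $(i_1,\dots,i_{k-1})$ of the walk. There are four possibilities.
\begin{itemize}
\item The interior has no fast state. The product is at most $1$.
\item The interior is non-empty and has only fast states. The product is $n^5$ if $\gamma$ is the walk $\gamma^*=(1,\dots,m)$, and at most $n^{5-5/(m-2)}$ otherwise.
\item The interior has one run of fast states and at least one slow state. The product is at most $n^{5-3}$.
\item The interior has $j\ge2$ runs of fast states. Consecutive runs are separated by at least the two slow states $m$ and $1$. The product is at most $n^{5j-6(j-1)}\le n^4$.
\end{itemize}
Thus $W_{\gamma^*}=Jn^5$, and $W_\gamma/(Jn^5)\to0$ uniformly over $\gamma\ne\gamma^*$. The bounds \eqref{eq:gb} are summable over $\gamma$. So for each fixed $t$,
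\[
\frac{\psi(t)}{Jn^5}\to g_{\gamma^*}(t)=\frac{t^{m-1}e^{-t}}{(m-1)!},\qquad
\frac{\psi'(t)}{Jn^5}\to\frac{(m-1-t)\,t^{m-2}e^{-t}}{(m-1)!}.
\]
The second limit is negative at $t=m$. By \eqref{eq:Y0} and $r\to0$, we can fix $n$ so that $Y_0(m)<0$.

\medskip\noindent\emph{Restoring the graph.} Take $R$ from Lemma~\ref{lem:R} for $G$ and $\bpi$. For $\varepsilon>0$, the generator $Q=Q_0+\varepsilon R$ has transition graph $G$ and stationary distribution $\bpi$. Keep $\bw$, and choose $\bla$ by \eqref{eq:shift}. The resulting MMPP has $Y(m)\to Y_0(m)<0$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The only strongly connected graph on two vertices is a tree. So (b) follows from Propositions \ref{prop:rev}, \ref{prop:three} and \ref{prop:graph}. Part (a) follows from Propositions \ref{prop:rev}, \ref{prop:dhr} and \ref{prop:graph}, because (II) implies (IV).

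For (c), fix $(Q,\bw)$ on $G$ and $t_0>0$ with $Y(t_0)<0$. For large $k$ we may take $K=k/t_0$ in \eqref{eq:shift}. Then \eqref{eq:Y} gives
\[
\E[(\Tp)^k]-\E[(\Ta)^k]=\frac kK\int_0^\infty t^{k-1}e^{-Kt}Y(t)\,dt=\frac{k!}{K^{k+1}}\,\E[Y(\xi_k)],
\]
where $\xi_k$ is Erlang with $k$ phases and mean $t_0$. As $k\to\infty$, $\xi_k\to t_0$ in probability. Also $|Y(t)|\le be^{bt}$ for some $b>0$, and $\E[e^{2b\xi_k}]=(1-2bt_0/k)^{-k}$ is bounded for large $k$. By uniform integrability, $\E[Y(\xi_k)]\to Y(t_0)<0$.
\end{proof}

\section{Sharp Bounds for MMPP}\label{sec:bounds}

We now ask what remains of (IV) in every order. The upper bounds do not need the Markov property. Consider a Cox process whose intensity $\lambda(t)\ge0$ is a measurable stationary process with mean $\lambda^*\in(0,\infty)$. Let $\Tp$ and $\Ta$ be the first positive event times under its stationary law and its Palm law. The first equality in \eqref{eq:palm} still holds; it is the Palm--Khinchin equation \cite[Section~3.4]{DVJ}. Jensen's inequality gives the standard bound
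\begin{equation}\label{eq:jensen}
\Sp(t)=\E\Big[\exp\Big(-\int_0^t\lambda(s)\,ds\Big)\Big]\ge e^{-\lambda^*t}.
\end{equation}
This says that $\Ta$ is harmonic new worse than used in expectation. See \cite{Kle} for this class of distributions and \cite{SN} for its use with arrival processes. Integrating \eqref{eq:jensen} recovers (III).

The estimate \eqref{eq:kle} below is the known survival bound for this class \cite{Kle}, and part (b) of the next theorem follows from it at once. What we add is the scale comparison (a), and the fact that MMPPs come arbitrarily close to both bounds.

\begin{theorem}\label{thm:bounds}
Let $\Delta(x)=(1-e^{-x})/x-e^{-x}$. Every Cox process as above, and so every MMPP, satisfies
\begin{enumerate}
\item[(a)] $2\,\Tp\ge_{\rm st}\Ta$;
\item[(b)] $\Pl(\Ta>t)-\Pl(\Tp>t)\le\Delta(\lambda^*t)$ for all $t>0$.
\end{enumerate}
Both bounds are optimal among MMPPs of unrestricted order. For each $\kappa<2$, some MMPP violates $\kappa\Tp\ge_{\rm st}\Ta$. For each $\lambda^*>0$ and $t>0$, the supremum of the left side of (b) over MMPPs of rate $\lambda^*$ is $\Delta(\lambda^*t)$.
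\end{theorem}

\begin{proof}
Rescale time so that $\lambda^*=1$. Since $\Sa$ is non-increasing, \eqref{eq:palm} and \eqref{eq:jensen} give
\begin{equation}\label{eq:kle}
\Sa(t)\le\frac{1-\Sp(t)}{t}\le\frac{1-e^{-t}}{t}.
\end{equation}
Together with \eqref{eq:jensen}, this proves (b).

For (a) we must show $\Sp(t)\ge\Sa(2t)$ for $t>0$. We have
\[
\Sp(t)=\Sp(2t)+\int_t^{2t}\Sa(s)\,ds\ge e^{-2t}+t\,\Sa(2t),
\]
which suffices for $t\ge1$. For $t<1$ it remains to note that, by \eqref{eq:kle},
\[
(1-t)\,\Sa(2t)\le\frac{(1-t)(1-e^{-2t})}{2t}\le e^{-2t}.
\]
The last step is a rearrangement of $2t\le\log\frac{1+t}{1-t}$.

To prove optimality, fix $x>0$ and an integer $n\ge2$. Let the chain move around the cycle $1\to2\to\dots\to n^2\to1$ at rate $n^2/x$. Set $\lambda_i=n$ for $i\le n$ and $\lambda_i=0$ otherwise. Then $\bpi$ is uniform, $\lambda^*=1$, and $\bal$ is uniform on $\{1,\dots,n\}$. Starting from $\bal$, the chain reaches state $n+1$ before the first event with probability
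\[
\frac1n\sum_{k=1}^n\Big(1+\frac xn\Big)^{-k}=\frac{1-(1+x/n)^{-n}}{x}\ \longrightarrow\ b(x):=\frac{1-e^{-x}}{x}\qquad(n\to\infty).
\]
It then spends an independent Erlang time in the states without events. This time has mean $x(1-1/n)$ and variance at most $x^2/n^2$. So for $0\le s<x$,
\[
\liminf_{n\to\infty}\Sa(s)\ge b(x),\qquad\limsup_{n\to\infty}\Sp(s)\le1-b(x)\,s ,
\]
where the second bound follows from the first by \eqref{eq:palm} and Fatou's lemma.

Fix $t>0$ and $\kappa\ge1$. Apply these bounds at $s=t$ and $s=t/\kappa$, and let $x\downarrow t$. This gives
\[
\sup\big(\Sa(t)-\Sp(t/\kappa)\big)\ge b(t)\Big(1+\frac t\kappa\Big)-1,
\]
where the supremum is over MMPPs of rate one. For $\kappa=1$ the right side is $\Delta(t)$. For $1\le\kappa<2$ it is $t(1/\kappa-1/2)+O(t^2)$, which is positive for small $t$. Failure for $\kappa=1$ implies failure for $\kappa<1$.
\end{proof}

The function $\Delta$ is largest at the positive root $x=1.7932\ldots$ of $e^x=1+x+x^2$, where it equals $0.2984\ldots$. The long cycles in the proof imitate a periodic intensity by Erlang approximation. Shmalo \cite{Sh} recently used cycles of this kind to disprove a different ordering for Cox input, Ross's second conjecture on mean workload.

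\section{Conclusion}\label{sec:end}

The conjectured order $\Tp\ge_{\rm st}\Ta$ holds for MMPPs with at most three states and for reversible MMPPs. Every transition graph not covered by these two cases carries a counter-example. So the extension to Cox processes suggested in \cite{AN} fails too. The counter-examples need not have widely differing event rates: by \eqref{eq:shift}, the ratio of the largest to the smallest rate can be made arbitrarily close to one.

One quantitative question remains. Let $\kappa_p$ be the least constant such that $\kappa_p\Tp\ge_{\rm st}\Ta$ for all MMPPs of order at most $p$. Our results show that $\kappa_p=1$ for $p\le3$, that $1<\kappa_p\le2$ for $p\ge4$, and that $\kappa_p\to2$. We do not know the value of $\kappa_4$ or the rate of this convergence.

\begin{thebibliography}{99}

\bibitem{AN18} Asanjarani A. and Nazarathy Y. The squared coefficient of variation for MMPP is greater than unity. arXiv:1802.08400 (2018).

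\bibitem{AN} Asanjarani A. and Nazarathy Y. Stationary Markovian arrival processes: results and open problems. \emph{ANZIAM Journal}, 64:54--68 (2022). arXiv:1905.01736.

\bibitem{BP} Berman A. and Plemmons R.J. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM (1994).

\bibitem{DVJ} Daley D.J. and Vere-Jones D. \emph{An Introduction to the Theory of Point Processes, Volume I}, second edition. Springer (2003).

\bibitem{FM} Fischer W. and Meier-Hellstern K. The Markov-modulated Poisson process (MMPP) cookbook. \emph{Performance Evaluation}, 18:149--171 (1993).

\bibitem{He} He Q.-M. Bounds on the mean and squared coefficient of variation of phase-type distributions. \emph{Journal of Applied Probability}, 58:880--889 (2021).

\bibitem{Kei} Keilson J. \emph{Markov Chain Models: Rarity and Exponentiality}. Springer (1979).

\bibitem{Kle} Klefsj\"o B. The HNBUE and HNWUE classes of life distributions. \emph{Naval Research Logistics Quarterly}, 29:331--344 (1982).

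\bibitem{Niu} Niu S.-C. Inequalities between arrival averages and time averages in stochastic processes arising from queueing theory. \emph{Operations Research}, 32:785--795 (1984).

\bibitem{SN} Shioda S. and Nakano K. Inequalities between time and customer averages for HNB(W)UE arrival processes. \emph{Journal of Applied Probability}, 61 (2024).

\bibitem{Sh} Shmalo Y. Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084 (2026).

\end{thebibliography}
\end{document}
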